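# Travelling waves of the FitzHugh model with cross-diffusion: the global slow diagram and stable spikes at the threshold speed

Claude

*Autonomous unpublished manuscript*

**Abstract**

The FitzHugh model with cross-diffusion has fast and slow travelling waves, separated by a threshold speed $C_*$. Berezovskaya, Camacho, Wirkus and Karev described them near one degenerate parameter point. They located the non-local bifurcations mostly by computation and left the speed $C_*$ aside.

We classify the slow waves for all parameter values. When there are three rest states, we also classify the fast fronts, impulses and small trains. We then show that every impulse of positive speed $C\ne C_*$ is unstable in the uniform norm. At $C=C_*$, a linearly stable rest state $p_0$ with $3p_0^2<4(1-\varepsilon)$ carries a continuum of discontinuous, exponentially stable spikes, and suitable smooth stimuli converge to threshold waves close to them. If $3p_0^2>4(1-\varepsilon)$, such a rest state carries no stable impulse.

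AMS classification: 34C23, 34C37, 35B35, 35C07, 92C20

## 1. Introduction

An excited nerve membrane depolarizes abruptly, repolarizes, undershoots its resting potential and recovers. FitzHugh (1961) reduced this process to two variables, the potential $P$ and the recovery variable $Q$. Nagumo et al. (1962) made it propagate by diffusion of $P$. Berezovskaya, Camacho, Wirkus and Karev (2005), cited below as BCWK, proposed cross-diffusion instead:
$$\varepsilon P_t=-P^3+P-Q+DQ_{xx},\qquad Q_t=k_1P-Q-k_2,\qquad \varepsilon,k_1,D>0. \tag{1}$$
They found that the speed $C_*=\sqrt{Dk_1/\varepsilon}$ separates fast waves from slow ones. Their main result, Theorem 2, gives both bifurcation diagrams near $(k_1,k_2,\varepsilon)=(1,0,1)$, and their Theorems 3 and 4 list the corresponding waves. The non-local part rests mostly on computation, the case $C=C_*$ is excluded, and stability is not addressed.

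The wave systems are cubic Liénard equations. These were studied near their degenerate point by Dangelmayr and Guckenheimer (1987). The global picture of the fast family, partly numerical or conjectural, is due to Khibnik, Krauskopf and Rousseau (1998); see also Baráková and Volokitin (2005). Chen and Chen (2015, 2016) treated subfamilies with unrestricted parameters. Méndez et al. (2007) computed cross-diffusion waves for piecewise linear kinetics.

Model (1) is also a wave equation, whose damping changes sign when $\varepsilon<1$. For positive damping, the stability of bistable fronts was studied by Gallay and Joly (2009) and Lattanzio et al. (2018). The work closest to our threshold results is that of Bouin, Calvez and Nadin (2014). They found discontinuous monostable fronts at the characteristic speed and proved their linear stability in a weighted space.

We strengthen the theorem of BCWK in three ways.

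- **Global diagrams.** The slow diagram is proved for all parameters (Theorem 1). For three rest states, so are the conditions for fast fronts, impulses and small trains (Theorem 2). We do not count the fast trains that surround all three rest states.
- **The missing speed.** We characterize the waves with $C=C_*$ and construct spikes among them (Theorem 3).
- **Stability.** In the uniform norm, a travelling impulse can be stable only if $C=C_*$ (Theorem 4). The spikes of Theorem 3 are nonlinearly stable (Theorem 5).

Section 2 recalls the local model. Section 3 states the results and Section 4 discusses them. The proofs are in the Appendix.

## 2. The local membrane model

Put
$$a=1-\varepsilon,\qquad b=1-k_1,\qquad \kappa=a-b=k_1-\varepsilon,$$
$$F(p)=p^3-ap,\qquad f=F',\qquad g(p)=p^3-bp-k_2,\qquad G'=g .$$
Note that $g'=f+\kappa$.

The rest states are the points $(p,k_1p-k_2)$ with $g(p)=0$. The Jacobian of the local model ($D=0$) has trace $-f/\varepsilon$ and determinant $g'/\varepsilon$ there. We call a rest state *linearly stable* if $f>0$ and $g'>0$.

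Inside the *angle* $27k_2^2<4b^3$ there are three rest states $p_1<p_2<p_3$, with sum zero and
$$3p_2^2<b<\min(3p_1^2,3p_3^2).$$
The middle one is a saddle of the local model. Changing the signs of $P,Q,k_2$ preserves (1), so Theorems 1 and 2 are stated for $k_2\ge0$. In that case $p_2\le0$ and $|p_1|\le p_3$.

## 3. Travelling waves of the cross-diffusion model

### 3.1. *The wave system*

A *wave* of speed $C>0$ is a nonconstant bounded distributional solution $(p(\eta),q(\eta))$ of (1), where $\eta=t+x/C$. It is a *front* or an *impulse* if it has different or equal limits at $\pm\infty$, and a *train* if it is periodic.

**Proposition 1.** *Let $m=\varepsilon(1-C_*^2/C^2)$. The waves are given by the nonconstant bounded solutions of*
$$mp''+F(p)'+g(p)=0, \tag{2}$$
*with $q$ the bounded solution of $q'+q=k_1p-k_2$. If $m\neq0$, put $s=\operatorname{sign}m$, $\gamma=|m|^{-1/2}$ and $\tau=\gamma\eta$. Then the waves are the bounded orbits, other than equilibria, of*
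$$\dot p=y,\qquad \dot y=-s\,\big(g(p)+\gamma f(p)\,y\big). \tag{3}$$

Fast waves have $s=1$ and slow waves have $s=-1$. On either side of the threshold, $(a,b,k_2,\gamma)$ are coordinates on the parameter space. Words such as "repelling" in Theorems 1 and 2 refer to (3), not to (1).

### 3.2. *Slow waves*

**Theorem 1.** *Let $s=-1$, $\gamma>0$, $k_2\geq 0$, and let $a,b$ be real.*

*(i) If there is a single rest state, there are no waves. If $p_1=p_2<p_3$, there are numbers $L_+<b<L_-$ such that the only waves are a front $p_1\to p_3$ for $a\le L_+$ and a front $p_3\to p_1$ for $a\ge L_-$.*

*(ii) Inside the angle put $H=3p_2^2$. There are continuous functions $L_+,\Pi,L_-$ of $(b,k_2,\gamma)$ that coincide for $k_2=0$. For $k_2>0$ they are analytic and $L_+<\Pi<L_-$. Always $H<\Pi<b$. As $k_2$ grows, $L_+$ decreases, $L_-$ increases, and $L_+-H$ changes sign exactly once. The complete list of waves is the following, where $O=p_2$ for $a\le H$ and $O=\Gamma$ for $H<a<\Pi$.*

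| Orbit | Exists if and only if |
|---|---|
| monotone front $p_1\to p_3$ | $a=L_+$ |
| monotone front $p_3\to p_1$ | $a=L_-$ |
| impulse, homoclinic to $p_1$ | $a=\Pi$, $k_2>0$ |
| train $\Gamma$, hyperbolic and repelling | $H<a<\Pi$ |
| $O\to p_1$ | $a<\Pi$ |
| $O\to p_3$ | $a<L_+$ |
| front $p_1\to p_2$ | $a>\Pi$ |
| front $p_3\to p_2$ | $a>L_-$ |
| orbits to $p_2$ filling the interior of $\Gamma$ (of the separatrix contour if $a=\Pi$) | $H<a\le\Pi$ |

*Every row except the last consists of one orbit.*

### 3.3. *Fast waves*

Following BCWK, a closed orbit or loop is *small* if it surrounds just one of $p_1,p_3$, and *big* if it surrounds both.

**Theorem 2.** *Let $s=1$, $\gamma>0$, $a\in\mathbb R$, and let $(b,k_2)$ lie inside the angle with $k_2\ge0$. Put $H_j=3p_j^2$ for $j=1,3$.*

*There are continuous functions $\Pi_1,R,\Pi_3$ of $(b,k_2,\gamma)$ that coincide for $k_2=0$. For $k_2>0$ they are analytic and $\Pi_1<R<\Pi_3$. Always $b<\Pi_j<H_j$. The complete list of fronts, impulses and small trains is the following.*

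| Orbit | Exists if and only if |
|---|---|
| small loop around $p_j$ | $a=\Pi_j$ |
| big loop | $a=R$, $k_2>0$ |
| small train around $p_j$, hyperbolic and repelling | $\Pi_j<a<H_j$ |
| front $p_2\to p_j$ | $a<\Pi_j$ |
| front $p_j\to p_2$ | $a\ge H_j$ |
| a second front $p_2\to p_3$ | $\Pi_1<a<R$ |
| a second front $p_1\to p_2$ | $R<a<\Pi_3$, $a\ge H_1$ |
| a continuum of fronts $p_1\to p_3$ | $H_1\le a<\Pi_3$ |

*For each $j$, every row except the last consists of one orbit. There is also a number $a_c\in[b,R]$ such that big trains exist for $a>a_c$ and do not exist for $a<a_c$.*

In particular, a figure-eight loop occurs only for $k_2=0$.

### 3.4. *Waves at the threshold speed*

**Theorem 3.** *Let $C=C_*$.*

*(i) The waves are the nonconstant bounded measurable functions $p$ such that $F(p)$ agrees almost everywhere with a Lipschitz function $w$ satisfying $w'=-g(p)$.*

*(ii) Let $p_0$ be a linearly stable rest state. If $3p_0^2>4a$, no impulse has the limit $p_0$. If $3p_0^2<4a$, then for every small $\ell>0$ there is an impulse, called a* spike, *with these properties:*

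- *it equals $p_0$ for $\eta<0$ and tends to $p_0$ as $\eta\to\infty$;*
- *it is smooth except for jumps at $\eta=0$ and $\eta=\ell$, where $w$ is a regular value of $F$;*
- *$\inf f(p)>0$.*

*(iii) Suppose in addition that $p_0<0$ is the only rest state. Then a spike exists for every duration*
$$0<\ell<\int_{\sqrt{a/3}}^{p^+}\frac{f}{g}\,dp,\qquad p^+=\tfrac12\Big(-p_0+\sqrt{4a-3p_0^2}\Big).$$
*It jumps up to $p^+$, decreases, jumps below $p_0$, and recovers monotonically.*

### 3.5. *Stability of the waves*

From now on $x$ is scaled so that $C_*=1$. In the variables $X=P+Q_x/k_1$ and $Y=P-Q_x/k_1$, model (1) becomes
$$X_t-X_x=Y-\frac{F(P)+Q}{\varepsilon},\qquad Y_t+Y_x=X-\frac{F(P)+Q}{\varepsilon},\qquad Q_t=k_1P-Q-k_2, \tag{4}$$
with $P=(X+Y)/2$. Picard iteration along characteristics solves (4) uniquely in the norm
$$\|(P,Q)\|=\|P\|_\infty+\|Q\|_\infty+\|Q_x\|_\infty .$$
Solutions depend smoothly on the data and continue as long as they stay bounded. Disturbances travel with speed at most $1$.

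A wave is *stable* if all solutions starting close enough to it remain forever in any prescribed neighbourhood of the set of its translates.

**Theorem 4.** *The following waves are unstable: all fast fronts and impulses, all slow impulses and trains, and all slow fronts that have the saddle $p_2$ of the local model as a limit.*

**Theorem 5.** *Let $\Phi=(p,q)$ be a wave of speed $C_*$ with $\operatorname{ess\,inf}f(p)>0$, whose limits at $\pm\infty$ exist and are linearly stable rest states. Regard solutions as functions of $(\eta,t)$, where $\eta=t+x$.*

*(i) There are $K,\nu>0$ such that all data sufficiently close to $\Phi$ give global solutions with*
$$\|(P,Q)(t)-\Phi\|\le Ke^{-\nu t}\|(P,Q)(0)-\Phi\|.$$

*(ii) Fix $M>0$ and a compact set $\Omega$ of values of $\eta$ on which $w$ is a regular value of $F$. Let $\delta$ be small and let $E\subset\Omega$ have measure at most $\delta$. Suppose that initially*

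- *$Q$ and $Y$ are within $\delta$ of their values for $\Phi$;*
- *$|P-p|\le\delta$ off $E$, and $|P-p|\le M$ on $E$.*

*Then the solution is global. It converges, uniformly off $E$ and in $L^2(E)$, to a wave $(\tilde p,\tilde q)$ of speed $C_*$ with the same limits as $\Phi$. Moreover $|\tilde p-p|\le K\sqrt\delta$ off $E$, with $K$ independent of $\delta$ and $E$.*

The spikes of Theorem 3 satisfy these hypotheses. For a threshold wave, $Y=(q+k_2)/k_1$ is Lipschitz. Hence part (ii) applies to a slightly mollified spike and to all data near it, with $E$ a neighbourhood of the two jumps.

**Corollary.** *Every stable travelling impulse of (1) has speed $C_*$. A linearly stable rest state $p_0$ with $3p_0^2\ne4(1-\varepsilon)$ carries a stable impulse if and only if $3p_0^2<4(1-\varepsilon)$.*

## 4. Discussion and conclusion

### 4.1. *Comparison of the diagrams*

Fix $b>0$ and $\gamma$, and allow both signs of $k_2$. The curves $H,\Pi,L_\pm$ cut the strip over the angle in the $(k_2,a)$-plane into nine domains. With the exterior this makes ten, the number that BCWK found near the degenerate point. For $H<a<\Pi$ and $a\neq L_+$ there are no slow fronts between rest states, because all connections start from the train.

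By Lemma 1 below, fast impulses and trains require $\varepsilon<k_1$, while slow ones require $\varepsilon>k_1$. No membrane supports both, whatever the value of $D$.

### 4.2. *Propagation in an excitable membrane*

Suppose the only rest state is linearly stable. Then there are no slow waves, and no fast fronts or impulses, because the only equilibrium of the fast system is a sink. Stable spikes still exist at the threshold when $3p_0^2<4a$.

This covers the customary FitzHugh values $k_1=1.25$, $\varepsilon=0.064$, $k_2\approx-0.505$. There $3p_0^2\approx1.44$ and $a=0.936$.

### 4.3. *Conclusion*

BCWK regarded the parabola $D=\varepsilon C^2/k_1$ as the edge of the region of normal propagation. In the uniform norm, stable impulses lie only on this parabola. The choice of norm matters: in a related hyperbolic system, Li, Hofstrand and Weinstein (2024) prove convective stability of supersonic pulses under rapidly decaying perturbations.

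We have not determined the number or the stability of big fast trains. Nor have we decided the stability of small fast trains or of the slow fronts between $p_1$ and $p_3$. The borderline case $3p_0^2=4a$ is also left open.

## 5. Mathematical Appendix. Proofs of the theorems

### 5.1. *Plan of the proof*

We first control closed contours and then locate the separatrices by shooting in $a$. The last two subsections treat the partial differential equation. The letter $K$ denotes constants that may change from line to line.

*Proof of Proposition 1.* Applying $\partial_\eta+1$ to the first equation of (1) gives (2). Conversely, under (2) the residual of that equation is a tempered distribution annihilated by $\partial_\eta+1$, so it vanishes. For $m\ne0$, the function $mp'+F(p)$ has a bounded derivative and bounded averages over unit intervals. Hence $p'$ is bounded and $p$ is smooth. ∎

We use two standard facts about (3).

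First, in the direction of motion $d|y|/|dp|=-s(g/y+\gamma f)$, which increases with $sa$. So as $sa$ grows, unstable separatrices move strictly away from the axis $y=0$, and stable ones move towards it (Duff 1953). Their heights and turning points vary continuously. If a separatrix runs into a node without turning, we count the node as its turning point.

Second, put $W=\exp(s\gamma\int f\,d\tau)$ along a saddle connection. The Melnikov integrals for $a$ and $k_2$ are $s\gamma\int Wy^2d\tau\ne0$ and $s\int Wy\,d\tau$. Hence the connection persists on an analytic graph $a=a(b,k_2,\gamma)$, with
$$\frac{\partial a}{\partial k_2}=-\frac{\int Wy\,d\tau}{\gamma\int Wy^2\,d\tau}. \tag{5}$$

### 5.2. *Closed contours*

A *contour* is a closed orbit, a homoclinic loop or a heteroclinic cycle.

**Lemma 1.** *A contour exists only if $s\kappa>0$.*

*Proof.* The function $V=\frac12(y+s\gamma g)^2+(s-\gamma^2\kappa)G$ satisfies $\dot V=\gamma(s\kappa y^2-g^2)$. If $s\kappa\le0$, it decreases strictly on nonconstant orbits. ∎

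Inside the angle, let $I=(p_1,p_3)$ and $p_c=p_2$ if $s=-1$. Let $I=(p_2,\infty)$ and $p_c=p_3$ if $s=1$. The next two lemmas hold for either sign of $k_2$, so by symmetry they also cover the left well of the fast system.

**Lemma 2.** *A contour lies in $\bar I\times\mathbb R$ only if $sf(p_c)>0$, that is, only if $p_c$ is a hyperbolic sink of (3).*

*Proof.* Put $\lambda=f'(p_c)/g'(p_c)$ and $\varphi=f-\lambda g$. Then
$$\varphi=f(p_c)+(p-p_c)^2\,l(p),$$
where $l$ is affine with slope $-\lambda$. At the other zeros of $g$ we have $l(p_j)=3(p_j^2-p_c^2)/(p_j-p_c)^2$.

For $s=-1$, $l$ is positive at both ends of $I$. For $s=1$, $l(p_2)<0$ and $\lambda>0$. Thus $sl<0$ on $\bar I$.

Suppose $sf(p_c)\le0$. Then $s\varphi<0$ on $\bar I\setminus\{p_c\}$. The function $\sigma=1+\gamma\lambda y$ satisfies
$$\dot y=-s(g\sigma+\gamma\varphi y),\qquad (\sigma W)^{\cdot}=s\gamma\varphi W\le0 .$$
Every point of a contour is followed by points with $y$ near $0$, where $\sigma>0$. So $\sigma>0$ on the whole contour. The function
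$$\int_0^y\frac{u\,du}{1+\gamma\lambda u}+sG(p)$$
has derivative $-s\gamma\varphi y^2/\sigma$. It therefore increases strictly along each nonconstant orbit of the contour, which is impossible. ∎

**Lemma 3.** *There is at most one closed orbit in $I\times\mathbb R$, and it is hyperbolic and repelling.*

*Proof.* Suppose one exists, so that $s\kappa>0$ and $sf(p_c)>0$. Write
$$\frac fg=\sum_j\frac{c_j}{p-p_j},\qquad c_j=\frac{f(p_j)}{g'(p_j)}=1-\frac{\kappa}{g'(p_j)},\qquad \sum_j c_j=3 .$$
For $s=-1$ all $c_j$ are positive. For $s=1$ we have $c_2>0$ and $0<c_3<1$, so $c_1+c_2>0$; also $p-p_1>p-p_2>0$ on $I$. In both cases $(f/g)'<0$ on $I\setminus\{p_c\}$.

This is the setting of the uniqueness theorem of Zhang (1986); see also Cao, Chen and Tang (2026, Theorem 1.1). We give Zhang's comparison in a form that includes hyperbolicity.

Put $\hat f=s\gamma f$, $\hat g=sg$ and $h=\hat f/\hat g$. Let $\Gamma$ be the closed orbit bounding the basin of $p_c$, and let $[r_1,r_2]$ be its projection on the $p$-axis. Then $\oint\hat f\,d\tau\le0$ and $\oint\hat g\,d\tau=0$.

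If $h(r_1)\le h(r_2)$, any $\lambda$ between these values makes $\hat f-\lambda\hat g$ positive on $(r_1,r_2)$, a contradiction. So we can choose $h(r_2)<\lambda<h(r_1)$. Then $\varphi=\hat f-\lambda\hat g$ is positive on an interval $(u_1,u_2)$, with $r_1<u_1<p_c<u_2<r_2$, and negative on $I\setminus[u_1,u_2]$.

Let $J(y)=\int\varphi\,d\tau$ over one turn starting at $(u_2,y)$, $y>0$. We consider the orbits near $\Gamma$ and those between $\Gamma$ and any larger closed orbit. For these, $J$ is strictly decreasing:

- Over $(u_1,u_2)$ we have $\varphi\,d\tau=\varphi\,|dp|/|y|$, and outer arcs have larger $|y|$.
- Elsewhere use $z=y+s\gamma F$, for which $\dot z=-\hat g$ and $\varphi\,d\tau=-|h-\lambda|\,|dz|$. An outer arc covers a larger $z$-interval. At equal $z$ it is farther from $p_c$, where $|h-\lambda|$ is larger.

Let $\rho(y)$ be the return map. Over one turn $\int\hat g\,d\tau=y-\rho$, so Liouville's formula gives
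$$\rho e^{-\lambda\rho}\rho'=ye^{-\lambda y}e^{-J(y)} .$$
In the coordinate $\int ye^{-\lambda y}dy$ the return map has derivative $e^{-J}$, so it is strictly convex. It lies below the diagonal just inside $\Gamma$. Hence its slope at $\Gamma$ exceeds $1$, and it has no larger fixed point. ∎

### 5.3. *Proof of Theorem 1*

On the closure of a bounded orbit, $g\le0$ at the maximum of $p$ and $g\ge0$ at the minimum. So bounded orbits lie in the strip between the extreme zeros of $g$. This settles the case of one rest state.

Otherwise, let $U_j,S_j$ be the unstable and stable separatrices of a saddle $p_j$ on the side of the strip. Stable separatrices are always followed backwards. The curves $U_1,S_3$ begin in $y>0$, and $U_3,S_1$ begin in $y<0$.

*The case $p_1=p_2$.* Here $(y-\gamma F)^{\cdot}=g<0$ inside the strip. A wave therefore joins the two equilibria, and it is $S_3$ or $U_3$. Both are graphs over $(p_1,p_3)$.

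The height of $S_3$ at $p_1$ is nondecreasing in $a$, and the set where it is positive is open. It is positive at $a=b$, because then $F(p_1)=F(p_3)$. It vanishes for large $-a$, because then $dy/dp>1$ on the line $y=p-p_1$, which $S_3$ consequently cannot reach. This gives $L_+$. The same argument for $U_3$, with the direction of $a$ reversed, gives $L_-$. Part (i) is proved.

*Heteroclinic orbits.* Inside the angle, $U_1$ is a graph over $(p_1,p_2)$ and $S_3$ is a graph over $(p_2,p_3)$. Let $y_u,y_s\ge0$ be their heights at $p_2$. They cannot both vanish, since $p_2$ would then be both a stable and an unstable node. So $y_u-y_s$ is strictly decreasing in $a$.

From $dy/dp=g/y+\gamma f$ we get
$$y_u\ge\gamma\int_{p_1}^{p_2}f\,dp,\qquad y_s\ge-\gamma\int_{p_2}^{p_3}f\,dp .$$
Hence $y_u-y_s$ has exactly one zero $a=L_+$. This holds for either sign of $k_2$, and (5) gives $\partial L_+/\partial k_2<0$. By symmetry, $U_3=S_1$ exactly at $a=L_-(k_2)=L_+(-k_2)$.

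*The loop.* The separatrix $U_1$ turns before reaching $p_3$ exactly when $a>L_+$, and $S_1$ does so exactly when $a<L_-$.

Let $k_2>0$. On $[L_+,L_-]$ the difference of their turning points is strictly decreasing. It is positive at $L_+$ and negative at $L_-$, so it has one zero $\Pi$. A loop at $p_3$ would need $L_-<a<L_+$, which is impossible.

For $k_2=0$ put $\Pi=L_\pm$. In both cases there is a contour at $a=\Pi$, so Lemmas 1 and 2 give $H<\Pi<b$.

*Limit sets.* The orderings just obtained give four trapping statements.

- For $a<\Pi$, $S_1$ spirals inwards.
- For $a>\Pi$, $U_1$ spirals inwards.
- For $a<L_+$, both $U_1$ and $U_3$ cross the whole strip. The region between them is negatively invariant and contains $S_3$.
- For $a>L_-$, the region between $S_1$ and $S_3$ is positively invariant and contains $U_3$.

In all other cases a separatrix is one of the connections above, or it leaves the strip. By the Poincaré–Bendixson theorem, a trapped separatrix tends to $p_2$ or to a closed orbit.

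For $a\le H$ there is no closed orbit, by Lemma 2. For $H<a<\Pi$ the point $p_2$ is a sink, so $S_1$ tends to a closed orbit, which is unique by Lemma 3. For $a>\Pi$ a closed orbit would be the $\omega$-limit set of $U_1$, although it is repelling; so none exists. Hyperbolic orbits persist, so none exists at $a=\Pi$ either.

A bounded orbit that is not a separatrix or $\Gamma$ must run from a contour to $p_2$. This completes the table.

*The crossing of $L_+$ and $H$.* The difference $L_+-H$ is strictly decreasing in $k_2$ and positive at $k_2=0$. At the edge of the angle $H\to b$. There, for $a=b$, we saw that $S_3$ crosses $p=p_1$ above the axis. The same holds for nearby parameters with $a=H$, so $H>L_+$ near the edge. ∎

### 5.4. *Proof of Theorem 2*

Now let $U_j,S_j$ be the separatrices of the saddle $p_2$ on the side of $p_j$.

*Small loops and trains.* Let $r_u\in[p_3,\infty)$ and $r_s\in[p_3,\infty]$ be the first turning points of $U_3$ and $S_3$. The first is finite, because $dy/dp\le-\gamma f$ for $p>p_3$, $y>0$. They are not both equal to $p_3$.

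Define $r_0>p_3$ by $G(r_0)=G(p_2)$. The energy $y^2/2+G$ has derivative $-\gamma fy^2$. Hence $r_u<r_0<r_s$ for $a\le0$, and $r_s<r_0<r_u$ for large $a$. By monotonicity, $r_u=r_s$ at exactly one value $\Pi_3$. Lemmas 1 and 2 give $b<\Pi_3<H_3$.

For $a<\Pi_3$ the separatrix $U_3$ is trapped, and for $a>\Pi_3$ so is $S_3$. As in 5.3, a small closed orbit exists exactly for $\Pi_3<a<H_3$. Moreover, $U_3$ tends to $p_3$ exactly for $a<\Pi_3$, and $S_3$ does so exactly for $a\ge H_3$. The left well is symmetric, with $\Pi_1(k_2)=\Pi_3(-k_2)$.

*The order of the small loops.* Along a loop, $(p-p_2)W$ and $yW$ tend to zero at both ends, and $(yW)^{\cdot}=-gW$. Therefore
$$\int Wg\,d\tau=0,\qquad \int Wy\,d\tau=-\gamma\int W(p-p_2)f\,d\tau .$$
By (5), for any constant $\mu$ the derivative $\partial\Pi_j/\partial k_2$ has the sign of
$$\int W(p-p_2)\,n_\mu(p)\,d\tau,\qquad n_\mu=f-\mu(p-p_1)(p-p_3).$$

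Suppose $\Pi_1=\Pi_3=a$ at some $k_2\ge0$. Then $f(p_1)>0$.

- On the right loop take $\mu=3$. The function $n_3$ is affine with slope $-3p_2\ge0$, and $n_3(p_1)>0$. So $\partial\Pi_3/\partial k_2>0$.
- On the left loop take $\mu=6p_1/(p_1-p_3)\le3$. The function $n_\mu$ is convex with minimum $f(p_1)>0$ at $p_1$. So $\partial\Pi_1/\partial k_2<0$.

Thus $\Pi_3-\Pi_1$ has a positive derivative at each of its zeros with $k_2\ge0$. It vanishes at $k_2=0$, so it is positive for $k_2>0$.

*The big loop.* Let $k_2>0$. For $a>\Pi_1$, the separatrix $U_1$ passes outside $S_1$, over the saddle and above $U_3$. It turns again at a point $r'\ge r_u$ that is nondecreasing in $a$.

As $a\downarrow\Pi_1$ we have $r'\to r_u<r_s$, while $r'>r_s$ for $a\ge\Pi_3$. So $r'=r_s$ at exactly one value $R\in(\Pi_1,\Pi_3)$.

For $\Pi_1<a<R$, $U_1$ is trapped in the right well and tends to $p_3$. For $R<a<\Pi_3$, $S_3$ is trapped in the left well. It tends to $p_1$ if $a\ge H_1$, and to the small closed orbit otherwise.

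In every case not yet described, including $k_2=0$, a separatrix escapes to infinity or spirals outwards around all the equilibria. It then gives no front or impulse.

*Fronts between $p_1$ and $p_3$.* The point $p_j$ attracts for $a<H_j$ and repels for $a\ge H_j$. Since $H_1\le H_3$, there is no front $p_3\to p_1$.

A front $p_1\to p_3$ needs $a\ge H_1$. It also needs $a<\Pi_3$, because otherwise $p_3$ repels or is enclosed by a small contour. When both conditions hold, the orbits passing near the saddle between $S_1$ and $U_3$ are such fronts.

*Big trains.* Put $\theta=(1+\gamma^2\kappa)/\gamma$ and $z=y+\gamma g-\theta p$. Then
$$\dot p=z+\theta p-\gamma g,\qquad \dot z=-(z+\theta p)/\gamma,$$
so $p^2+z^2$ decreases outside a disc. For $a>R$, $U_1$ spirals outwards and therefore tends to a big closed orbit.

If a big closed orbit exists for one value of $a$, then for every larger value the field points outwards across it. This yields another big closed orbit. There are none for $a\le b$, by Lemma 1. Let $a_c$ be the infimum of the values for which one exists. ∎

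### 5.5. *Proof of Theorem 3*

Part (i) is equation (2) with $m=0$. Put $w_0=F(p_0)$. The other roots of $F=w_0$ solve $p^2+pp_0+p_0^2=a$.

If $3p_0^2>4a$, these roots are not real. Near $w_0$ we then have $p=F^{-1}(w)$, and $w$ solves a smooth scalar equation. For this equation $w_0$ is a hyperbolic sink, with exponent $-g'(p_0)/f(p_0)$. A solution tending to $w_0$ as $\eta\to-\infty$ is therefore constant.

If $3p_0^2<4a$, assume by symmetry that $p_0<0$. Then $w_0$ lies strictly between the critical values of $F$. On that interval let $\pi_-(w)<\pi_+(w)$ be the outer roots of $F=w$. Define $w$ continuously by

- $w=w_0$ and $p=p_0$ for $\eta<0$;
- $w'=-g(p)$ and $p=\pi_+(w)$ for $0<\eta<\ell$;
- $w'=-g(p)$ and $p=\pi_-(w)$ for $\eta>\ell$.

The last equation has the sink $w_0$, so $p\to p_0$ when $\ell$ is small. This proves (ii).

If $p_0$ is the only rest state, then $g$ has the sign of $p-p_0$. On the right branch, $w$ decreases and reaches the lower critical value at the time given by the integral in (iii). After any earlier jump, $p$ increases to $p_0$. ∎

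### 5.6. *Proof of Theorem 4*

Write the profile as $\Phi(\xi)$, with $\xi=x+Ct$.

*Fast fronts and impulses.* Let $C>1$ and suppose $\Phi$ is stable. Cut off its tail so that the data equal the rest state $\Phi(-\infty)$ for $x<-x_0$. For large $x_0$ this is a small perturbation. At each integer time $n$ the solution is then within a prescribed $\delta$ of a translate $\Phi(\cdot+h_n)$.

Lipschitz dependence on the data over unit time gives
$$\|\Phi(\cdot+h_{n+1})-\Phi(\cdot+h_n+C)\|\le K\delta .$$
The profile is nonconstant, uniformly continuous and has a limit at $-\infty$. So $\|\Phi(\cdot+h)-\Phi\|$ is bounded below on $|h|\ge(C-1)/2$. For small $\delta$ it follows that $h_{n+1}-h_n\ge(C+1)/2>1$.

But the solution is still at rest for $x<-x_0-n$. A point where $\Phi(\cdot+h_n)$ differs from the rest state by more than $\delta$ eventually enters that region. This is a contradiction.

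*Slow fronts with limit $p_2$.* By the finite speed of propagation, the limits of a solution at $x=\pm\infty$ obey the local model. A suitable small constant perturbation drives one limit a fixed distance away from the saddle $p_2$.

*Slow impulses and trains.* For any wave, put $v=Q-q$ and $u=P-p=(v_t+v)/k_1$. In the variables $(x,t)$,
$$v_{tt}-v_{xx}+\alpha v_t+\beta v=N, \tag{6}$$
$$\alpha=\frac{f(p)}\varepsilon,\qquad \beta=\frac{g'(p)}\varepsilon,\qquad N=-\frac{k_1}{\varepsilon}(3pu^2+u^3).$$
The function $e^{\lambda t}\phi(\xi)$ solves the linear part if
$$-(1-C^2)\phi''+C(2\lambda+\alpha)\phi'+(\lambda^2+\alpha\lambda+\beta)\phi=0. \tag{7}$$
For $\lambda=0$ one solution is $q'$, which changes sign. We show that (7) has a nonzero bounded solution for some $\lambda>0$.

For a train, consider the principal periodic eigenvalue of the operator in (7). It is continuous in $\lambda$. It is negative at $\lambda=0$, since the eigenfunction $q'$ changes sign. It is positive for large $\lambda$, by the maximum principle. So it vanishes at some $\lambda>0$.

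For an impulse, Theorem 1 gives $a<b$ and shows that the limit is an outer rest state. Hence $\alpha$ and $\beta$ have positive limits. Removing the first-order term turns (7) into $-(1-C^2)\psi''+V_\lambda\psi=0$, where
$$V_\lambda=\lambda^2+\alpha\lambda+\beta+\frac{C^2(2\lambda+\alpha)^2}{4(1-C^2)}-\frac{C\alpha'}2 .$$
For $\lambda\ge0$ the limiting exponents of (7) have opposite signs. So solutions $\psi\in L^2$ correspond exactly to solutions $\phi$ that decay at both ends.

The essential spectrum of this Schrödinger operator is positive. The bottom of its spectrum is negative at $\lambda=0$, since the zero mode changes sign, and positive for large $\lambda$. So zero is an eigenvalue for some $\lambda>0$.

It remains to pass to nonlinear instability, which we do by the method of Henry, Perez and Wreszinski (1982). In the moving frame, the time-one map acts on perturbations as $z\mapsto\mathcal Lz+O(\|z\|^2)$. We have shown that $\mathcal L$ has spectral radius $r>1$.

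Take real or imaginary parts of approximate eigenvectors for a spectral point of modulus $r$. For each large $j$ this gives a vector $z$ with
$$\|\mathcal L^nz\|\le2r^n\quad(0\le n\le j+1),\qquad \|(\mathcal L-1)\mathcal L^jz\|\ge(r-1)r^j/4 .$$
Iterate the map from $z_0=\theta r^{-j}z$, where $\theta$ is small and independent of $j$. Since $\|\mathcal L^n\|\le Kr^{3n/2}$, induction gives
$$\|z_n-\mathcal L^nz_0\|\le K(\theta r^{n-j})^2,\qquad n\le j+1 .$$
Hence $\|z_{j+1}-z_j\|\ge(r-1)\theta/8$, although $z_0\to0$ as $j\to\infty$.

All translates of $\Phi$ are fixed points, and the map is uniformly Lipschitz near them. Stability would therefore make every increment $z_{n+1}-z_n$ arbitrarily small. So $\Phi$ is unstable. ∎

### 5.7. *Proof of Theorem 5*

Now $\alpha,\beta$ in (6) are bounded measurable functions of $\eta=t+x$. They have positive limits at $\pm\infty$, and $\operatorname{ess\,inf}\alpha>0$.

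Put $A=v_t+v_x$ and $B=v_t-v_x$. The perturbations of $X$ and $Y$ are $(A+v)/k_1$ and $(B+v)/k_1$. For a set $E$ of values of $\eta$, of measure at most $1$, define
$$|\phi|_E=\|\phi\|_{L^\infty(E^c)}+\|\phi\|_{L^2(E)},\qquad [v]=\|v\|_\infty+\|B\|_\infty+\|A\|_{L^\infty(E^c)} .$$

**Lemma 4.** *Let $v$ solve the linear equation (6) with a given right side satisfying $|N|\le n(\eta)$, and put $d=[v](0)+|A(0)|_E$. Then*
$$[v](t)\le K\big(e^{-\nu t}d+|n|_E\big),$$
*with $K,\nu>0$ independent of $E$.*

*Proof.* *Step 1: energy decay for $N=0$.* Choose a smooth positive $\tilde\beta(\eta)$ that equals the limits of $\beta$ near $\pm\infty$. For a positive Lipschitz weight $\omega(\eta)$ and small $\theta>0$, let
$$\mathcal E=\int\omega\Big(\tfrac12v_t^2+\tfrac12v_x^2+\tfrac12\tilde\beta v^2+\theta vv_t\Big)dx .$$
For solutions of finite energy, integration by parts (justified by mollification) gives
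$$\dot{\mathcal E}=\int\omega'\Big(\tfrac12B^2+\tfrac12\tilde\beta v^2+\theta vB\Big)dx-\int\omega\,\mathcal Q\,dx,$$
$$\mathcal Q=(\alpha-\theta)v_t^2+\theta v_x^2+\theta\beta v^2+(\theta\alpha+\beta-\tilde\beta)vv_t-\tfrac12\tilde\beta'v^2 .$$

Take $\theta$ small and then $\eta_0$ large. The bracket multiplying $\omega'$ is then at least $\tilde\beta v^2/4$. For some $c>0$ we also have
$$\mathcal Q\ge c(v_t^2+v_x^2+v^2)-K\mathbf 1_{|\eta|\le\eta_0}v^2 .$$
Choose $\omega'=-\Lambda\mathbf 1_{|\eta|\le\eta_0}\,\omega$, with $\Lambda$ large enough to absorb the last term. This weight is bounded above and below. So $\mathcal E$ is equivalent to the squared $H^1\times L^2$ norm of $(v,v_t)$, and it decays exponentially.

*Step 2: the bound on $v$.* The value $v(x,t)$ depends only on the data in $[x-t,x+t]$. Cut off outside a slightly larger interval, the data have $H^1\times L^2$ norm at most $K(1+t)^{1/2}d$. Step 1, the Sobolev inequality and Duhamel's formula give
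$$\|v(t)\|_\infty\le K\vartheta(t),\qquad \vartheta(t)=e^{-\nu t}d+|n|_E,$$
for some $0<\nu<\frac12\operatorname{ess\,inf}\alpha$.

*Step 3: the bound on $A$.* The coefficient $\alpha$ is constant on the lines $\eta=\text{const}$. Hence $\tilde A=A+\alpha v/2$ satisfies
$$(\partial_t-\partial_x)\tilde A=-\tfrac\alpha2\tilde A+\big(\tfrac{\alpha^2}4-\beta\big)v+N .$$
It follows that $|A(\eta,t)|\le K\big(\vartheta(t)+e^{-\nu t}|A(\eta,0)|+n(\eta)\big)$.

*Step 4: the bound on $B$.* We have
$$(\partial_t+\partial_x)B=-\tfrac\alpha2B-\tfrac\alpha2A-\beta v+N .$$
Along these characteristics $\eta$ grows at rate $2$. The extra contribution from crossing $E$ is therefore at most
$$K\int_E\big(e^{-\nu t}|A(\eta,0)|+n\big)d\eta\le K\vartheta(t).$$
Thus $\|B(t)\|_\infty\le K\vartheta(t)$. ∎

*Proof of (i).* For $E=\varnothing$, $[v]$ is equivalent to the norm of the perturbation. While it is at most $1$, Lemma 4 and Duhamel's formula give
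$$[v](t)\le Ke^{-\nu t}[v](0)+K\int_0^te^{-\nu(t-t')}[v](t')^2dt' .$$
For small data this yields global existence and exponential decay.

*Proof of (ii).* Allowing large perturbations on a small set is suggested by work on discontinuous steady states by Pego (1987) and by Aronson, Tesei and Weinberger (1988).

Let $Y_1$ be the perturbation of $Y$, and put $Z=P-Y_1/2$. By (4), on almost every line $\eta=\text{const}$,
$$2\varepsilon\dot Z=w(\eta)-F(Z)+\varrho,\qquad \varrho=\varepsilon Y_1-v+F(Z)-F(Z+Y_1/2). \tag{8}$$

*Global existence.* While $[v]\le1$, we have $|\varrho|\le K[v](1+Z^2)$. The cubic term in (8) then bounds $Z$ in terms of $M$. So $|N|\le K$ on $E$, and $|N|\le K[v]^2$ off $E$.

Let $S(T)=\sup_{t\le T}[v]$, which is continuous in $T$. Lemma 4 gives $S\le K(\sqrt\delta+S^2)$. For small $\delta$, the solution is therefore global and $[v]\le K\sqrt\delta$.

*Convergence.* Working in the variables $(\eta,t)$, define
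$$\Theta=\lim_{T\to\infty}\ \sup_{t,t'\ge T}\,[v(t)-v(t')] .$$
Write $\operatorname{osc}$ for the difference of the essential upper and lower limits as $t\to\infty$.

Fix $\eta\in E$. Every value strictly between $\liminf Z$ and $\limsup Z$ is crossed in both directions at arbitrarily late times. By (8), on this interval $F-w(\eta)$ lies between $\liminf\varrho$ and $\limsup\varrho$. In particular it is $O(\sqrt\delta)$ there.

On $\Omega$, $w$ stays away from the critical values of $F$. So $|F'|$ is bounded below on the interval, uniformly in $\eta$. Hence
$$\operatorname{osc}Z\le K\operatorname{osc}\varrho\le K\big(\Theta+\sqrt\delta\,\operatorname{osc}Z\big).$$
It follows that $\operatorname{osc}Z\le K\Theta$ and $\operatorname{osc}N\le K\Theta$ almost everywhere on $E$.

Let $n_T(\eta)$ be the essential supremum of $|N(\eta,t)-N(\eta,t')|$ over $t,t'\ge T$. Off $E$ we use that $N$ is at least quadratic in $u=O(\sqrt\delta)$. On $E$ we use dominated convergence and $|E|\le\delta$. Together these give
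$$\lim_{T\to\infty}|n_T|_E\le K\sqrt\delta\,\Theta .$$

The coefficients of (6) depend only on $\eta$. So Lemma 4 applies, from time $T$ on, to $v(\eta,t+h)-v(\eta,t)$, uniformly in $h\ge0$. Letting $t\to\infty$ and then $T\to\infty$, we obtain $\Theta\le K\sqrt\delta\,\Theta$. Thus $\Theta=0$, and $Z$ converges almost everywhere on $E$.

The solution therefore converges as stated. Its limit is a bounded distributional solution that is stationary in the moving frame, and $|\tilde p-p|\le K\sqrt\delta$ off $E$. In particular it is nonconstant, so it is a wave of speed $C_*$.

For large $|\eta|$, $\tilde p$ stays near a limit of $p$ and solves $f(\tilde p)\tilde p'=-g(\tilde p)$. That limit is a hyperbolic sink of this equation. Hence $\tilde p$ has the same limits as $p$. ∎

The Corollary follows from Theorems 3(ii), 4 and 5(i).
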